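# Condensation of smoothed generalized empirical likelihood under slight misspecification

Claude

*Autonomous unpublished manuscript*

**AMS 2010 subject classifications:** primary 62G20; secondary 60G70, 62M10

**Keywords:** Gaussian extremes; Misspecification; Penalized likelihood; Phase transition; Smoothed generalized empirical likelihood; Weak dependence

**Abstract.** We ask how far the moment restrictions may fail before a kernel-smoothed generalized empirical likelihood estimator loses its root-$n$ rate. The dimensions are fixed, all moments are finite, the mixing coefficients decay faster than any power, and the bandwidth $h$ grows polynomially. Let $\delta$ be the Mahalanobis size of the misspecification, $H\asymp h$ the effective window length and $L=\{2\ln(n/h)\}^{1/2}$. For smoothed empirical likelihood there is a sharp threshold at $\delta H^{1/2}L=1$. Below it, the estimator is root-$n$ normal about a nonrandom center, with the efficient variance. Above it, as long as $\delta H^{1/2}/L$ stays bounded below one, part of the implied probability condenses on $K$ episodes of the series. In the limit $K-1$ is binomial and the shares of the episodes are uniform on the simplex. The estimation error then has exact order $\delta/L$ and an explicit normal scale mixture limit. The same transition occurs for every Cressie–Read link with negative index. In the condensed phase, the penalized estimator with a vanishing tuning parameter sets no coefficient to zero.

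## 1. Introduction

Moment restrictions for economic and financial time series are seldom exactly true, so it matters how large an error an estimator can absorb. Let $X_t$ be a stationary time series, let $\theta\in\Theta\subset\mathbb R^p$, and consider the model
$$\mathrm E\{g(X_t,\theta)\}=0,$$
where $g$ has $r>p$ components. To account for serial dependence, smoothed generalized empirical likelihood (SGEL) replaces $g(X_t,\theta)$ by a kernel average over a window of growing length [1,14,20]. Zhang et al. [21] studied this estimator and its penalized version (SPGEL) in growing dimension, and Chang et al. [5] studied the blockwise analogue. In [21] the method is described as robust against misspecification, since no distribution has to be specified. The moment restrictions themselves are taken to be exact.

Work on false restrictions has mostly concerned GMM [10] or unsmoothed criteria. Kitamura et al. [13] treated neighborhoods of radius $n^{-1/2}$ for independent data. For a fixed violation, Schennach [19] made rigorous a warning in [12]. She proved that empirical likelihood (EL) is not root-$n$ consistent when $g$ is unbounded in every direction, and conjectured the same for all Cressie–Read members with negative index. For bounded $g$ the standard theory remains available [17]. The work closest to ours is that of Ghosh and Chaudhuri [8]. For independent data, one biased restriction and a fixed parameter value, they showed that the most extreme observation receives an abnormally large weight. These results give neither the size of the violation at which the breakdown begins nor the limit law of the estimator beyond it.

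We answer both questions for the smoothed estimator, in fixed dimension and under Conditions (A.1)–(A.4) below. Smoothing is what makes a universal answer possible. The largest window averages behave like Gaussian extremes whatever the law of the data, even when $g$ is bounded. Positivity of the weights therefore limits how far a gentle tilt of the whole sample can move the mean. Any further correction must be supplied by a few extreme windows, and their noise enters the estimator without being averaged. For a bandwidth of order $n^{1/3}$, the transition occurs at a violation of order $n^{-1/6}(\ln n)^{-1/2}$. There the random error jumps from order $n^{-1/2}$ to order $n^{-1/6}/\ln n$.

Section 2 states the threshold and the two limit laws, and Section 3 treats the penalized estimator. Section 4 draws consequences for the choice of bandwidth and link, and Section 5 concludes. The Appendix contains the proofs.

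## 2. Smoothed generalized empirical likelihood

Let $p\ge1$ and $q=r-p\ge1$ be fixed, and write $g_t(\theta)=g(X_t,\theta)$. We observe $X_{1-h},\dots,X_{n+h}$, so that all windows are complete. For $t\in\{1,\dots,n\}$, put
$$m_t(\theta)=\sum_{|w|\le h}\kappa(w)g_{t-w}(\theta),\qquad \kappa(w)=k(w/h)\Big/\sum_{|v|\le h}k(v/h).$$
A link $\rho$ is a concave, three times continuously differentiable function on an open interval $\Upsilon\ni0$, normalized by $\rho(0)=0$, $\rho'(0)=1$ and $\rho''(0)=-1$. The SGEL estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$$\ell_n(\theta)=\sup_\lambda\frac1n\sum_{t=1}^n\rho\{\lambda^\top m_t(\theta)\},$$
where $\lambda$ ranges over the vectors for which all arguments of $\rho$ lie in $\Upsilon$. This criterion is lower semicontinuous, so minimizers exist when $\Theta$ is compact. With $\hat\lambda$ the maximizer at $\hat\theta_n$, the implied probabilities are $\hat\pi_t\propto\rho'\{\hat\lambda^\top m_t(\hat\theta_n)\}$.

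The Cressie–Read links with negative index $-1/\varsigma$ are given by
$$\rho'(v)=(1+v/\varsigma)^{-\varsigma},\qquad\Upsilon=(-\varsigma,\infty),\qquad0<\varsigma<\infty.\tag{1}$$
EL corresponds to $\varsigma=1$ and the Hellinger estimator to $\varsigma=2$. Exponential tilting (ET) has $\rho(v)=1-e^{-v}$ and continuous updating (CU) has $\rho(v)=v-v^2/2$, both on $\Upsilon=\mathbb R$.

The law of the series may depend on $n$. We use the following conditions.

**(A.1)** For each $n$, the series is strictly stationary. Its strong mixing coefficients satisfy $\sup_n\alpha_n(j)=O(j^{-s})$ for every $s>0$.

**(A.2)** The set $\Theta$ is compact and convex, and $g(x,\cdot)$ is twice continuously differentiable on a neighborhood of it. The envelope $F(x)=\sup_\Theta(\|g\|+\|\nabla g\|+\|\nabla^2g\|)$ satisfies $\sup_n\mathrm E\{F(X_t)^s\}<\infty$ for every $s>0$.

**(A.3)** There are points $\theta_n\to\theta_0\in\operatorname{int}\Theta$ with the following properties. Put $\mu_n=\mathrm E\,g_t(\theta_n)$ and $G_n=\mathrm E\,\nabla g_t(\theta_n)$, and let $\Omega_n$ be the long-run covariance matrix of $g_t(\theta_n)$. Then $G_n$ tends to a matrix of rank $p$, $\Omega_n$ tends to a positive definite matrix, and for some $c_0>0$,
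$$G_n^\top\Omega_n^{-1}\mu_n=0,\qquad\|\mathrm E\,g_t(\theta)-\mu_n\|\ge c_0\|\theta-\theta_n\|\quad\text{for all }\theta\in\Theta.$$

**(A.4)** The kernel $k$ is symmetric, Lipschitz on $[-1,1]$ and zero elsewhere, with $\int k=1$. For some $c_1>0$, the integer $h$ satisfies $n^{c_1}\le h\le n^{1-c_1}$.

Thus $\theta_n$ is the pseudo-true value of iterated efficient GMM. The truncated, Bartlett and Parzen kernels all satisfy (A.4). Write $\Sigma_n=(G_n^\top\Omega_n^{-1}G_n)^{-1}\to\Sigma$, and define
$$\delta_n=(\mu_n^\top\Omega_n^{-1}\mu_n)^{1/2},\qquad H=h\Big/\!\int k^2,\qquad L=\{2\ln(n/h)\}^{1/2},\qquad\gamma_n=\delta_nH^{1/2}L.$$
The number $\gamma_n$ determines the phase.

**Theorem 1.** *Assume (A.1)–(A.4), and let $\gamma_n\to\gamma<\infty$ with $[-\gamma,\gamma]\subset\Upsilon$. Then there are nonrandom points $\theta_n^\circ=\theta_n+o(\delta_n/L)$ such that*
$$\sqrt n\,(\hat\theta_n-\theta_n^\circ)\rightsquigarrow\mathcal N(0,\Sigma).$$
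*Moreover, $\max_t|\hat\lambda^\top m_t(\hat\theta_n)|\to\gamma$ in probability.*

For ET and CU this covers every finite $\gamma$. For the links (1) it covers $\gamma<\varsigma$, and then all the $n\hat\pi_t$ stay bounded away from zero and infinity. The next theorem shows that the bound $\varsigma$ is exact.

For $\gamma\in(\varsigma,\infty]$, let
$$K-1\sim\operatorname{Binomial}(q-1,\,1-\varsigma/\gamma).$$
Given $K$, let $(D_1,\dots,D_K)$ be uniform on the probability simplex. Independently of these and of each other, let $N_i\sim\mathcal N(0,I_p)$ and let $T_i$ be uniform on $[0,1]$. Write $\epsilon_x$ for the unit mass at $x$, and put
$$\mathcal C=\{t:n\hat\pi_t\ge L^{3\varsigma}\},\qquad w_n=(\gamma_n-\varsigma)/L^2.$$

**Theorem 2.** *Assume (A.1)–(A.4) and let $\rho$ be given by (1). Suppose that $\gamma_n\to\gamma\in(\varsigma,\infty]$ and $\limsup\gamma_n/L^2<1$. Then, jointly,*
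$$\frac{L}{\delta_n}(\hat\theta_n-\theta_n)\rightsquigarrow\Big(1-\frac\varsigma\gamma\Big)\Sigma^{1/2}\sum_{i=1}^KD_iN_i,\tag{2}$$
$$\frac1{w_n}\sum_{t\in\mathcal C}\hat\pi_t\,\epsilon_{t/n}\rightsquigarrow\sum_{i=1}^KD_i\,\epsilon_{T_i},\tag{3}$$
*where (3) is convergence of random measures on $[0,1]$.*

The limit in (2) has a density, and $\sqrt n\,\delta_n/L\to\infty$. Hence, for every nonrandom sequence $\theta_n'$ and every $C$,
$$\Pr(\|\hat\theta_n-\theta_n'\|\le C/\sqrt n)\to0.$$
No recentering restores the root-$n$ rate. This establishes a counterpart of the conjecture in [19] for smoothed criteria and vanishing violations.

The laws of $K$ and of the $D_i$ depend neither on the kernel nor on the distribution of the data. Just above the threshold, a single episode usually carries the whole condensed mass. Further episodes join as $\gamma$ increases. At $\gamma=\infty$ there are exactly $q$ of them, and the covariance matrix of the limit is $2\Sigma/(q+1)$.

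The effect is present even when the false restriction is unrelated to the parameter. Take $g_t(\theta)=(X_{1t}-\theta,X_{2t})^\top$, where the two coordinates are independent bounded series and $\mathrm E X_{2t}$ is small but nonzero. Then $\theta_n=\mathrm E X_{1t}$, which the sample mean estimates at rate $\sqrt n$. Above the threshold, smoothed EL has an error of exact order $\delta_n/L$.

The upper restriction in Theorem 2 marks the convex hull boundary, whose role under correct specification was studied in [22]. If $\gamma_n/L^2$ has a limit in $(1,\infty)$, then Lemmas A.2 and A.3 show that, with probability tending to one, the origin is outside the convex hull of the $m_t(\theta)$ for every $\theta$. Condensation thus begins at violations smaller than this boundary by the factor $\varsigma/\{2\ln(n/h)\}$.

## 3. Smoothed penalized generalized empirical likelihood

With the scaling used in [21], the SPGEL estimator $\hat\theta_n^{(pe)}$ is a measurable minimizer of
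$$\ell_n(\theta)+\sum_{j=1}^pp_\tau(|\theta_j|).$$

**(A.5)** The penalty $p_\tau$ is nonnegative, vanishes at zero and has Lipschitz constant at most $\tau$, where $\tau\to0$.

The lasso, SCAD and minimax concave penalties with a vanishing tuning parameter are all of this form.

**Theorem 3.** *Under (A.5) and the assumptions of Theorem 2, the limits (2) and (3) hold for $\hat\theta_n^{(pe)}$ and its implied probabilities. Furthermore, with probability tending to one, no component of $\hat\theta_n^{(pe)}$ is zero.*

In the condensed phase the penalty is therefore asymptotically inactive. Selection fails even if $\theta_n$ is exactly sparse, so the failure cannot be attributed to a bias in the pseudo-true value.

## 4. Implementation issues

Zhang et al. [21] use the GMM bandwidth of Andrews [2] and ask whether it suits the GEL family. Theorems 1 and 2 identify a constraint that depends on the link. To keep the root-$n$ rate against violations of size $\delta$, the links (1) require, to first order,
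$$2H\ln(n/h)\,\delta^2<\varsigma^2.\tag{4}$$
At a given bandwidth, the Hellinger estimator tolerates twice the violation that EL does. ET and CU remain root-$n$ normal on both sides of (4), as long as $\gamma$ is finite.

For the truncated kernel, $H=2h$. With $n=500$ and $h=5$, formula (4) places the EL threshold at a noncentrality $n\delta^2\approx5.4$. With $n=2000$ and $h=10$, it gives $n\delta^2\approx9.4$. An overidentification test can easily miss violations of this size. These figures only evaluate an asymptotic formula with logarithmic corrections; we report no simulations.

Theorem 1 also provides a diagnostic. Computed from an ET or CU fit, $\max_t|\hat\lambda^\top m_t(\hat\theta_n)|$ is consistent for any finite $\gamma$. It can be compared with $\varsigma$ before a link from (1) is used.

## 5. Conclusion

Under (A.1)–(A.4), smoothed EL and the other links (1) pass at $\gamma=\varsigma$ from root-$n$ normality to a condensed phase with an explicit law. The results do not cover the critical value $\gamma=\varsigma$ itself, nor the growing dimensions allowed in [21]. It would be of particular interest to know how the threshold moves when $q$ grows with $n$.

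## Appendix

The letters $c$ and $C$ denote positive constants that may change, and "eventually" means with probability tending to one. Conditions (A.1)–(A.4) are in force, and
$$\eta=H^{1/2}\delta_n=\gamma_n/L=O(L),\qquad\varepsilon=h^{-1/9},\qquad M=n/h.$$
Since $L^2\asymp\ln n$, both $\varepsilon$ and $1/M$ are smaller than every power of $1/L$.

The columns of $\Omega_n^{-1/2}G_n\Sigma_n^{1/2}$ are orthonormal and orthogonal to $\Omega_n^{-1/2}\mu_n$. Hence there is a matrix $A_n$ with
$$A_n\Omega_nA_n^\top=I_r,\qquad A_nG_n\Sigma_n^{1/2}=-P,\qquad A_n\mu_n=-\delta_n\binom{0}{e_1},$$
where $P=(I_p,0)^\top$ and $e_1$ is the first unit vector of $\mathbb R^q$. We work with
$$\vartheta=H^{1/2}\Sigma_n^{-1/2}(\theta-\theta_n),\qquad\xi_t(\vartheta)=H^{1/2}A_nm_t(\theta),\qquad x(\vartheta)=\binom{\vartheta}{\eta e_1}.$$
Put $S(\vartheta,\lambda)=n^{-1}\sum_t\rho\{\lambda^\top\xi_t(\vartheta)\}$ and $\ell(\vartheta)=\sup_\lambda S(\vartheta,\lambda)=\ell_n(\theta)$. From now on $\hat\lambda$ refers to these coordinates.

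For a standard Brownian motion $B$ in $\mathbb R^r$, define
$$Z(s)=\Big(\int k^2\Big)^{-1/2}\int k(s-u)\,dB(u),\qquad Z_t=Z(t/h).$$
Split $Z=(U,W)\in\mathbb R^p\times\mathbb R^q$ and $W=(W_1,W^\perp)\in\mathbb R\times\mathbb R^{q-1}$. The coordinates of $Z$ are independent stationary Gaussian processes with unit variance and range of dependence $2$. Their correlation function satisfies
$$1-R(s)=\frac{\int\{k(u+s)-k(u)\}^2du}{2\int k^2}\sim C|s|^\alpha\qquad(s\to0),$$
with $\alpha=1$ if $k(1)\ne0$ and $\alpha=2$ otherwise. Also $R(s)<1$ for $s\neq0$. The Gaussian modulus of continuity gives
$$\sup\{\|Z(s)-Z(s')\|:s,s'\in[0,M],\ |s-s'|\le1/h\}=O_p(h^{-1/3}).\tag{5}$$

We use Rosenthal's inequality for mixing sequences [6, Section 1.4] in the following form. Under (A.1), if $f(X_t)$ is centered and has uniformly bounded moments of all orders, then for all weights $a_t$ and all $s\ge2$,
$$\Big\|\sum_ta_tf(X_t)\Big\|_{L^s}\le C_s\Big(\sum_ta_t^2\Big)^{1/2}.\tag{6}$$

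### A.1. Preliminary lemmas

**Lemma A.1.** *Let $\zeta_t=A_n\{g_t(\theta_n)-\mu_n\}$. Then $n^{-1/2}\sum_{t=1}^n\zeta_t\rightsquigarrow\mathcal N(0,I_r)$. On an enlarged probability space, $B$ can be chosen so that*
$$\max_t\|\xi_t(0)+x(0)-Z_t\|=O_p(\varepsilon).$$

**Proof.** Cut the time axis into blocks of length $l=\lfloor h^{1/2}\rfloor$, separated by gaps of length $l'=\lfloor h^{1/4}\rfloor$. Let block $j$ start at $t_j$, let $S_j$ be the sum of the $\zeta_t$ over it, and put $k_{tj}=(h\int k^2)^{-1/2}k\{(t-t_j)/h\}$. The difference
$$\xi_t(0)+x(0)-\sum_jk_{tj}S_j$$
is a weighted sum of the $\zeta_u$ whose squared weights add up to $O(l'/l+l/h)=O(h^{-1/4})$. By (6) with large $s$, its maximum over $t$ is $O_p(\varepsilon)$. The same bound holds for $Z_t-\sum_jk_{tj}S_j^B$, where
$$S_j^B=h^{1/2}[B\{(t_j+l)/h\}-B(t_j/h)].$$
It remains to couple the $S_j$ with independent $\mathcal N(0,lI_r)$ vectors $S_j^B$.

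Round $S_j$ to the lattice $n^{-2}\mathbb Z^r$, and replace it by zero if $\|S_j\|>n$. The resulting errors are negligible by (6). The rounded vector takes $O(n^{3r})$ values, so its coefficient of absolute regularity with the preceding blocks is at most $Cn^{3r}\alpha_n(l')=o(1/n)$. Berbee's lemma [3] provides i.i.d. vectors $S_j^*$ which eventually all equal the rounded ones. They have mean $O(n^{-2})$, covariance $lI_r+O(1)$ and $s$th moments $O(l^{s/2})$.

Theorem 2 of [9] states the following. In fixed dimension, $m$ i.i.d. vectors whose covariance has bounded condition number can be coupled with i.i.d. Gaussian vectors of the same mean and covariance. The coupling makes the $s$th moment of the maximal difference of partial sums at most $C_sm$ times the $s$th central moment of one vector.

Apply this to the $S_j^*$, with $s$ so large that $n^{1/s}\le h^{1/8}$. The maximal difference is $O_p(h^{3/8})$. The sequence $j\mapsto k_{tj}$ has total variation $O(h^{-1/2})$, so summation by parts bounds the effect on all windows by $O_p(h^{-1/8})$.

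Finally, standardize the Gaussian vectors to mean zero and covariance $lI_r$. This changes all windows by $O_p(L/l)$. Take the standardized vectors as the $S_j^B$ and complete them to a Brownian motion. The same approximations, with constant weights, give the central limit theorem. □

Call $\vartheta$ *near* if $\|\vartheta\|\le h^{1/8}$ and *far* otherwise.

**Lemma A.2.** *Uniformly in $t$ and in near $\vartheta$,*
$$\xi_t(\vartheta)=Z_t-x(\vartheta)+O_p(\varepsilon),\qquad\nabla\xi_t(\vartheta)=-P+O_p(\varepsilon).$$
*Eventually, for every far $\vartheta$, all the $\xi_t(\vartheta)$ lie in a ball of radius $h^{1/10}$ whose center has norm at least $ch^{1/8}$.*

**Proof.** Apply (6) and a union bound over $t$ and an $n^{-1}$-net of $\Theta$. Between net points use $\max_tF(X_t)=O_p(n^c)$, which holds for every $c>0$. This gives, for every $c>0$,
$$\max_t\sup_\theta\big(\|m_t-\mathrm Em_t\|+\|\nabla m_t-\mathrm E\nabla m_t\|\big)=O_p(n^ch^{-1/2}).$$
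The far case follows from (A.3). For near $\vartheta$ we have $\theta-\theta_n=O(h^{-3/8})$, so $\nabla\xi_t=-P+O_p(h^{-3/8})$. Integrate this bound from $0$ to $\vartheta$ and use Lemma A.1. □

**Lemma A.3.** (i) *Uniformly in unit vectors $\nu$, $\max_t\nu^\top Z_t=\{1+o_p(1)\}L$.*

(ii) *For some $c>0$, the proportion of indices with $\|Z_t\|>L/2$ is $O_p(n^{-c})$. For every polynomial $f$,*
$$n^{-1}\sum_tf(Z_t)=\mathrm Ef(Z_t)+O_p(n^{-c}).$$

**Proof.** For fixed $\nu$, part (i) follows from (5) and the limit theorem for maxima of stationary Gaussian processes [16, Theorem 12.3.5]. Pointwise convergence of convex functions is locally uniform [18, Theorem 10.8], which gives uniformity. Part (ii) follows from the Gaussian tail bound and the $2h$-dependence of the $Z_t$. □

### A.2. Proof of Theorem 1

Here $\eta=O(1/L)$. Choose $\gamma<\gamma''<\gamma'$ with $[-\gamma',\gamma']\subset\Upsilon$.

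*Step 1: localization.* Fix $C$. By Lemmas A.2 and A.3, uniformly in $\|x(\vartheta)\|\le C/L$ and $\|\lambda\|\le\gamma''/L$, we eventually have $\max_t|\lambda^\top\xi_t(\vartheta)|<\gamma'$ and
$$S(\vartheta,\lambda)=-\lambda^\top x(\vartheta)-\|\lambda\|^2/2+O_p(L^{-3}).\tag{7}$$
If $L\|x(\vartheta)\|\le\gamma+o_p(1)$, the maximizer over this ball is $-x(\vartheta)+o_p(1/L)$. It is interior, and hence global by concavity. In particular, $L^2\ell(0)=\gamma^2/2+o_p(1)$.

To exclude larger values of $\|x(\vartheta)\|$, choose $v_0\in(0,1/4]$ such that $\rho(v)\ge v-v^2$ on $[-v_0,v_0]$. Let $\bar\xi$ be the mean of the $\xi_t(\vartheta)$ and put $s=\|\bar\xi\|$. Put $\Delta=2L$ for near $\vartheta$ and $\Delta=2h^{1/10}$ for far $\vartheta$. Eventually $\|\xi_t-\bar\xi\|\le\Delta$ for all $t$. Taking $\lambda=u\bar\xi/s$ with $u=v_0/(s+\Delta)$ gives
$$\ell(\vartheta)\ge\tfrac34us-u^2\hat\sigma^2,$$
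where $\hat\sigma^2$ is the sample variance of $\bar\xi^\top\xi_t/s$. Eventually $\hat\sigma^2\le2$ in the near case, and $\hat\sigma\le\Delta=o(s)$ in the far case. In both cases,
$$\ell(\vartheta)\ge\frac{v_0s}{2(s+\Delta)}\qquad\text{whenever }s\ge1/L.$$
For large $C$, this bound exceeds $\ell(0)$ at all far points and at all near points with $\|x(\vartheta)\|>C/L$.

On the remaining set, (7) yields
$$L^2\ell(\vartheta)\ge\max_{0\le u\le\gamma''}\{uL\|x(\vartheta)\|-u^2/2\}+o_p(1).$$
The maximum is a continuous, strictly increasing function of $L\|x(\vartheta)\|$, equal to $\gamma^2/2$ at $\gamma$. Hence $L\|x(\hat\vartheta)\|\le\gamma+o_p(1)$. Since $\|x(\vartheta)\|^2=\|\vartheta\|^2+\eta^2$, we obtain
$$\hat\vartheta=o_p(1/L),\qquad\hat\lambda=-x(0)+o_p(1/L).$$
Lemma A.3(i) now gives the last assertion of the theorem.

*Step 2: the center.* Extend $\rho$ from $[-\gamma',\gamma']$ to a $C^3$ function $\tilde\rho$ on $\mathbb R$ with bounded second and third derivatives. Let $\tilde S$ be the corresponding objective, and put $Q=\mathrm E\tilde S$ and $y=(\vartheta,\lambda)$.

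The vector $\xi_t^c=\xi_t(0)+x(0)$ is centered, has covariance $I_r+O(1/h)$, and has bounded moments of all orders. By Lemma A.1 it is asymptotically normal, so its third moments tend to zero. By (A.2) and (6), uniformly in $\|\vartheta\|\le1$ and in every $L^s$ norm,
$$\xi_t(\vartheta)=\xi_t^c-x(\vartheta)+O(\|\vartheta\|h^{-1/2}),\qquad\nabla\xi_t=-P+O(h^{-1/2}),\qquad\nabla^2\xi_t=O(h^{-1/2}).$$
Also $|\tilde\rho'(v)-1|+|\tilde\rho''(v)+1|\le C|v|$. Differentiating twice, we find that uniformly on $\|y\|\le L^{-1/2}$,
$$\nabla^2Q=J+o(1),\qquad\nabla^2\tilde S=J+o_p(1),\qquad J=-\begin{pmatrix}0&P^\top\\P&I_r\end{pmatrix}.\tag{8}$$
Since $\|\nabla Q(0)\|=\eta$, the map $y\mapsto y-J^{-1}\nabla Q(y)$ is a contraction of this ball. Its fixed point $y^\circ=(\vartheta^\circ,\lambda^\circ)$ satisfies $\nabla Q(y^\circ)=0$ and $\|y^\circ\|=O(\eta)$.

The equation $\nabla_\vartheta Q=0$ gives $P^\top\lambda^\circ=O(\eta h^{-1/2})$. In $\nabla_\lambda Q=0$, expand $\tilde\rho'$ to second order and use the vanishing third moments. This gives
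$$x(\vartheta^\circ)+\lambda^\circ=o(\eta^2)+O(\eta h^{-1/2}).$$
Multiplying by $P^\top$ shows that $\vartheta^\circ=o(\eta/L)$. The corresponding parameter therefore satisfies $\theta_n^\circ=\theta_n+o(\delta_n/L)$.

*Step 3: the limit.* The $t$th summand of $\nabla\tilde S(y^\circ)$ is $(0,\xi_t(0))+R_t$, where $R_t$ is a function of $X_{t-h},\dots,X_{t+h}$ with $\|R_t\|_{L^4}=O(\eta)$. By Davydov's covariance inequality, the average of the $R_t$ has variance $O(\eta^2h/n)=o(H/n)$. Since $\nabla\tilde S(y^\circ)$ has mean zero,
$$(n/H)^{1/2}\nabla\tilde S(y^\circ)=\Big(0,\ n^{-1/2}\sum_{t=1}^n\zeta_t\Big)+o_p(1).$$

By Step 1, $S$ and $\tilde S$ eventually agree near $\hat y=(\hat\vartheta,\hat\lambda)$. By (8), the implicit function theorem and the envelope theorem apply there, and $\nabla\tilde S(\hat y)=0$. Expanding this equation about $y^\circ$ gives
$$(n/H)^{1/2}(\hat\vartheta-\vartheta^\circ)=P^\top n^{-1/2}\sum_{t=1}^n\zeta_t+o_p(1).$$
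Lemma A.1 completes the proof. □

### A.3. Other subsidiary results

Put $d=q-1$ and fix a continuous map $\psi:[0,1]\to\mathbb R^m$. Let $(\Gamma_i,Y_i,N_i,T_i)$ be the points of a Poisson process. The heights $\Gamma_i$ have intensity $e^{-u}du$ on $\mathbb R$. The marks are independent, with $Y_i\sim\mathcal N(0,I_d)$, $N_i\sim\mathcal N(0,I_p)$ and $T_i$ uniform on $[0,1]$. Define
$$\chi_i^*=(Y_i,N_i,\psi(T_i)),\qquad\Xi(y)=\max_i(\Gamma_i+y^\top\chi_i^*).$$
On each bounded set, only finitely many points attain this maximum. Functions of this type are the Hüsler–Reiss limits of Gaussian maxima [11], and they describe the boundary of Gaussian polytopes [4].

**Lemma A.4.** *There are constants $a=a_n\sim L$ such that, with*
$$\Gamma_{nt}=a(W_{1t}-a),\qquad\chi_t=(W_t^\perp,U_t,\psi(t/n)),$$
*the functions $\Xi_n(y)=\max_t(\Gamma_{nt}+y^\top\chi_t)$ converge in law to $\Xi$ for the topology of locally uniform convergence.*

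**Proof.** Pickands' theorem [16, Theorem 12.2.9] states that, for each fixed $b>0$ and as $u\to\infty$,
$$\Pr\Big\{\sup_{[0,b]}W_1>u\Big\}\sim b\Psi(u),\qquad\Psi(u)=C_ku^{2/\alpha-1}e^{-u^2/2}.\tag{9}$$
Let $a$ be the large root of $M\Psi(a)=1$. Then $a\sim L$ and $M\Psi(a-v/a)\to e^v$. We claim that, for continuous $\varphi$,
$$M\Pr\Big[\sup_{s\in[0,b]}\{a(W_1(s)-a)+\varphi(s)\}>0\Big]\to\int_0^be^{\varphi(s)}ds.\tag{10}$$

Divide $[0,b]$ into short intervals. Replacing $\varphi$ by its maximum on each gives the upper bound. Replacing it by its minimum and using Bonferroni's inequality gives the lower bound, provided the pairwise terms are $o(1/M)$. To check this, let $E_j$ be the event that $W_1$ exceeds $a-\|\varphi\|_\infty/a$ on the $j$th interval. For $i\ne j$,
$$\Pr(E_i\cap E_j)\le\sum_l\Pr(E_l)-\Pr\Big(\bigcup_lE_l\Big)=o(1/M),$$
because (9) is linear in $b$. This proves (10).

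The left side of (10) is at most $Ce^{2\|\varphi\|_\infty}$. Indeed, use (9) when $\|\varphi\|_\infty\le a^2/2$, and use $M\le e^{a^2}$ otherwise.

Now let $f$ be Lipschitz and take $\varphi(s)=f\{W^\perp(s),U(s)\}$. This process is independent of $W_1$, and its supremum norm has all exponential moments. By dominated convergence, the unconditional version of (10) has limit $b\,\mathrm Ee^{f(Y_1,N_1)}$.

Divide $[0,M]$ into intervals of length $b$ separated by gaps of length $2$. The intervals are independent, and exceedances in the gaps have limiting probability $O(1/b)$. Approximate $\psi$ by step functions, use (5), and let $b\to\infty$. For any finite family $(y_j,v_j)$, we obtain
$$\Pr\{\Xi_n(y_j)\le v_j\text{ for all }j\}\to\exp\Big[-\mathrm E\exp\Big\{\max_j(y_j^\top\chi_1^*-v_j)\Big\}\Big].$$
The right side is $\Pr\{\Xi(y_j)\le v_j\text{ for all }j\}$. Convexity turns finite-dimensional convergence into locally uniform convergence. □

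The next lemma is the source of the binomial and Dirichlet laws. The cells of its change of variables are those of Edelsbrunner's mixed complex [7].

**Lemma A.5.** *Let $\omega\ge0$. Almost surely there is exactly one pair $(z,\chi)$, with $z\in\mathbb R^d$, such that $\chi\in\partial\Xi(z,0,0)$ and the first $d$ coordinates of $\chi$ equal $-\omega z$. The last $p+m$ coordinates of $\chi$ are distributed as*
$$\sum_{i=1}^KD_i\,(N_i,\psi(T_i)).$$
*Here $K-1\sim\operatorname{Binomial}\{d,1/(1+\omega)\}$, the vector $D$ is uniform on the simplex given $K$, and the marks are independent of $(K,D)$.*

**Proof.** For $d=0$ the highest point gives the result, so let $d\ge1$. Consider a set $I$ of $j+1$ points with affinely independent $Y_i$, where $0\le j\le d$, and $j=d$ if $\omega=0$. Call $I$ a *solution* if, for some $z$, some $v$ and some strictly positive probability vector $(b_i)_{i\in I}$,
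$$\sum_{i\in I}b_iY_i=-\omega z,\qquad\Gamma_i+z^\top Y_i=v\ \ (i\in I),\qquad\Gamma_i+z^\top Y_i<v\ \ (i\notin I).$$

In that case $z$ is the unique minimizer of $\Xi(z,0,0)+\omega\|z\|^2/2$. For $\omega>0$ this follows from strict convexity. For $\omega=0$ it holds because zero is interior to the subdifferential. There is therefore at most one solution.

If a solution exists, then $\partial\Xi(z,0,0)$ is the convex hull of $\{\chi_i^*:i\in I\}$. By affine independence, the only admissible pair has $\chi=\sum_Ib_i\chi_i^*$. It remains to compute the law of $(j,b)$ and to check that its total mass is one.

Label the points of $I$ at random by $0,\dots,j$. Let $\Delta$ be the $d\times j$ matrix with columns $Y_i-Y_0$, and put $b'=(b_1,\dots,b_j)^\top$. For fixed $\Delta$, change variables from $(\Gamma_0,\dots,\Gamma_j,Y_0)$ to $(v,z,b')$ by
$$Y_0=-\omega z-\Delta b',\qquad(\Gamma_i-\Gamma_0)_{i=1}^j=-\Delta^\top z,\qquad\Gamma_0=v-z^\top Y_0.$$
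This map is bijective, with absolute Jacobian
$$\left|\det\begin{pmatrix}\omega I_d&\Delta\\\Delta^\top&0\end{pmatrix}\right|=\omega^{d-j}\det(\Delta^\top\Delta).$$

Let $\phi$ be the standard normal density on $\mathbb R^d$, and put $u=\|z\|^2/2-v$. The joint intensity of the selected points is
$$\prod_{i=0}^je^{-\Gamma_i}\phi(Y_i)=e^{(j+1)u}\prod_{i=0}^j\phi(Y_i-z).$$
The probability that all other points satisfy the strict inequality is $\exp(-e^u)$. By the multivariate Mecke formula [15, Theorem 4.4], the density of $b'$ is the integral over $(v,z,\Delta)$ of the product of these three expressions, divided by $(j+1)!$.

Integration over $v$ gives $j!$. For fixed $b'$, the map $(z,\Delta)\mapsto(Y_i-z)_{i=0}^j$ has absolute Jacobian $(1+\omega)^d$. When the $Y_i-z$ are independent standard normal vectors, the rows of $\Delta$ are independent with covariance $I_j+\mathbf 1\mathbf 1^\top$. The formula for the mean of a Wishart determinant then gives
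$$\mathrm E\det(\Delta^\top\Delta)=(j+1)\,\frac{d!}{(d-j)!}.$$
The density of $b'$ is therefore the constant
$$\frac{d!}{(d-j)!}\,\frac{\omega^{d-j}}{(1+\omega)^d}.$$

The simplex has volume $1/j!$, so a solution with $j+1$ points exists with probability $\binom dj\omega^{d-j}/(1+\omega)^d$. These probabilities sum to one. The marks $(N_i,T_i)$ play no part in selecting $I$, so they remain independent. □

### A.4. Proof of Theorems 2 and 3

We allow a penalty satisfying (A.5); Theorem 2 is the case of the zero penalty. For large $n$ we have $\varsigma/L<\eta\le(1-c)L$. All error terms below are uniform in $t$.

*Step 1: the first-order conditions.* By Lemmas A.2 and A.3, the convex hull of the $\xi_t(0)$ eventually contains a ball of radius $cL$ about the origin, and $\max_t\|\xi_t(0)\|\le3L$. Every admissible $\lambda$ then satisfies $\lambda^\top\xi_t(0)\le C$ for all $t$, so $\ell(0)\le\rho(C)$. The penalty is nonnegative and tends to zero at $\theta_n$. Hence, eventually,
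$$0\le\ell(\hat\vartheta)\le\rho(C+1)<\sup\rho.\tag{11}$$

At a far point the origin is strictly separated from the $\xi_t(\vartheta)$, so $\ell(\vartheta)=\sup\rho$. Suppose next that $\vartheta$ is near and that the origin is not interior to the hull. Then $\nu^\top\xi_t(\vartheta)\ge0$ for some unit vector $\nu$ and all $t$. By Lemma A.3(i), this forces $-\nu^\top x(\vartheta)\ge\{1-o_p(1)\}L$. So $\nu^\top\xi_t(\vartheta)>0$ whenever $\|Z_t\|\le L/2$, which covers a proportion $1-o_p(1)$ of the indices. Letting $\lambda$ tend to infinity along $\nu$ gives $\ell(\vartheta)\ge\{1-o_p(1)\}\sup\rho$.

Both cases contradict (11). Thus, eventually, $\hat\vartheta$ is near and the origin is interior to the hull of the $\xi_t=\xi_t(\hat\vartheta)$. In particular, $\|\hat\vartheta\|=O_p(L)$.

The admissible set of $\lambda$ is now bounded, and $\rho'$ tends to infinity at $-\varsigma$. So there is a unique interior maximizer $\hat\lambda=(\lambda_U,\lambda_W)$, and
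$$\sum_t\hat\pi_t\xi_t=0.\tag{12}$$
By the implicit function theorem, $\ell$ is differentiable at $\hat\vartheta$. Its gradient there is $\bar\rho\sum_t\hat\pi_t\nabla\xi_t^\top\hat\lambda$, where $\bar\rho=n^{-1}\sum_t\rho'(\hat\lambda^\top\xi_t)$.

The link (1) satisfies $\rho'(v)(1+v/\varsigma)=1+(1/\varsigma-1)\rho(v)$. Together with (12), this gives
$$\bar\rho=1+(1/\varsigma-1)\ell(\hat\vartheta).$$
By (11), $\bar\rho$ is bounded away from zero, since $\sup\rho=\varsigma/(\varsigma-1)$ when $\varsigma>1$. As a function of $\vartheta$, the penalty has Lipschitz constant $o(H^{-1/2})$. Minimality and Lemma A.2 therefore imply
$$\|\lambda_U\|=O_p\{\varepsilon(1+\|\lambda_W\|)\}.$$

*Step 2: the form of the weights.* Put $\sigma=1-\eta\,\lambda_W^\top e_1/\varsigma$. By Step 1 and Lemma A.2,
$$0<1+\hat\lambda^\top\xi_t/\varsigma=\sigma+\lambda_W^\top W_t/\varsigma+O_p\{\varepsilon L(1+\|\lambda_W\|)\}.$$
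Minimizing over $t$ gives $\sigma\ge\{1-o_p(1)\}L\|\lambda_W\|/\varsigma-o_p(1)$. We also have $\sigma\ge1-\eta\|\lambda_W\|/\varsigma$. Adding the two bounds shows that eventually $\sigma\ge c(1+L\|\lambda_W\|)$.

With $\beta=-\lambda_W/(\varsigma\sigma)$ and a normalizing constant $\hat c>0$, it follows that
$$n\hat\pi_t=\hat c\,d_t^{-\varsigma},\qquad0<d_t=1-\beta^\top W_t+O_p(\varepsilon L),\qquad L\|\beta\|\le1+o_p(1).\tag{13}$$
The last bound comes from the positivity of $d_t$ and Lemma A.3(i).

*Step 3: the condensed mass.* On $\mathcal B=\{t:\|Z_t\|\le L/2\}$, we eventually have $|\beta^\top W_t|\le2/3$. Hence, for $t\in\mathcal B$,
$$d_t^{-\varsigma}=1+\varsigma\beta^\top W_t+\tfrac12\varsigma(\varsigma+1)(\beta^\top W_t)^2+O_p(L^{-3}\|W_t\|^3+\varepsilon L).$$
Third Gaussian moments vanish, so Lemma A.3(ii) yields
$$\frac1n\sum_{\mathcal B}d_t^{-\varsigma}=1+O_p(L^{-2}),\qquad\frac1n\sum_{\mathcal B}d_t^{-\varsigma}Z_t=\binom0{\varsigma\beta}+O_p(L^{-3}).$$

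The first relation gives $\hat c\le1+o_p(1)$, so $\mathcal B$ and $\mathcal C$ are eventually disjoint. The indices in neither set carry total mass $O_p(L^{3\varsigma}n^{-c})$. Put $w=\sum_{\mathcal C}\hat\pi_t$. From $\sum_t\hat\pi_t=1$ and (12), we obtain
$$\hat c+w=1+O_p(L^{-2}),\tag{14}$$
$$\hat c\,\varsigma\beta+\sum_{\mathcal C}\hat\pi_tW_t=\eta e_1+O_p(L^{-3}),\tag{15}$$
$$\hat\vartheta=\sum_{\mathcal C}\hat\pi_tU_t+O_p(L^{-3}).\tag{16}$$

If $\mathcal C$ were empty, (13) and (15) would give $\gamma_n\le\varsigma+o_p(1)$. So $\mathcal C$ is eventually nonempty. By (13) and the definition of $\mathcal C$,
$$\beta^\top W_t\le1+O_p(L^{-3})\ \text{ for all }t,\qquad\beta^\top W_t=1+O_p(L^{-3})\ \text{ for }t\in\mathcal C.\tag{17}$$

Now $\max_t\|W_t\|\le\{1+o_p(1)\}L$ and $L\|\beta\|\le1+o_p(1)$. So (17) forces $L\|\beta\|\to1$ and, with $\nu=\beta/\|\beta\|$, also $W_t/L=\nu+o_p(1)$ uniformly on $\mathcal C$. Equation (15) becomes
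$$(\hat c\,\varsigma/L+wL)\{\nu+o_p(1)\}=\eta e_1+O_p(L^{-3}).$$
Therefore $\nu\to e_1$ and $\hat c\,\varsigma/L+wL=\{1+o_p(1)\}\eta$. Since $\gamma_n/(\gamma_n-\varsigma)$ is bounded, (14) gives
$$w/w_n\to1\quad\text{in probability.}\tag{18}$$
Note that $L^2w_n$ is bounded away from zero.

*Step 4: the limit.* Write $\beta=\beta_1(1,z_n/a)$, so that $a\beta_1\to1$. Put $b_t=\hat\pi_t/w$ for $t\in\mathcal C$, and $\bar\chi_n=\sum_{\mathcal C}b_t\chi_t$. The last $d$ coordinates of (15) read
$$\sum_{\mathcal C}b_tW_t^\perp=-\omega_nz_n+O_p(1/L),\qquad\omega_n=\frac{\hat c\,\varsigma\beta_1}{aw}\to\omega=\frac{\varsigma}{\gamma-\varsigma}.\tag{19}$$
For finite $\gamma$, the convergence of $\omega_n$ uses $\hat c\to1$. For $\gamma=\infty$, it uses only $\hat c\le1+o_p(1)$.

We have $(a/\beta_1)\beta^\top W_t=a^2+\Gamma_{nt}+z_n^\top W_t^\perp$ and $a/\beta_1=O_p(L^2)$. By (17), every $t\in\mathcal C$ therefore attains $\Xi_n(y_n)$ up to $O_p(1/L)$, where $y_n=(z_n,0,0)$. Averaging over $\mathcal C$ gives, simultaneously for all $y$,
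$$\Xi_n(y)\ge\Xi_n(y_n)+(y-y_n)^\top\bar\chi_n-O_p(1/L).\tag{20}$$

Taking $y=0$ and using (19), we find
$$\Xi_n(y_n)-\Xi_n(0)\le o_p(1)(1+\|z_n\|).$$
The function $z\mapsto\Xi(z,0,0)$ is almost surely coercive. By Lemma A.4, for large $C$ the following holds with limiting probability arbitrarily close to one: $\Xi_n(z,0,0)\ge\Xi_n(0)+1$ on the sphere $\|z\|=C$. Convexity then gives $\Xi_n(z,0,0)-\Xi_n(0)\ge\|z\|/C$ outside this sphere. Hence $z_n$ is tight. Applying (20) on the unit ball about $y_n$ shows that $\bar\chi_n$ is tight too.

Let $(\Xi,z,\chi)$ be any subsequential weak limit of $(\Xi_n,z_n,\bar\chi_n)$. By (20), $\chi\in\partial\Xi(z,0,0)$. By (19), the first $d$ coordinates of $\chi$ equal $-\omega z$. Lemma A.5 identifies the limit, with success probability $1/(1+\omega)=1-\varsigma/\gamma$. Consequently,
$$\sum_{\mathcal C}b_t\,(U_t,\psi(t/n))\rightsquigarrow\sum_{i=1}^KD_i\,(N_i,\psi(T_i)).$$

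Since $\psi$ is arbitrary, this and (18) prove (3). By (16) and (18), we have jointly $\hat\vartheta/w_n\rightsquigarrow\sum_iD_iN_i$. This is (2), because
$$w_nH^{-1/2}=(1-\varsigma/\gamma_n)\,\delta_n/L.$$

Finally, each coordinate of the limit in (2) has a continuous distribution function, so the marginal distribution functions converge uniformly. The probability that a coordinate of $\hat\theta_n^{(pe)}$ takes any prescribed value, in particular zero, therefore tends to zero. □

## References

[1] S. Anatolyev, GMM, GEL, serial correlation, and asymptotic bias, Econometrica 73 (2005) 983–1002.

[2] D.W.K. Andrews, Heteroskedasticity and autocorrelation consistent covariance matrix estimation, Econometrica 59 (1991) 817–858.

[3] H.C.P. Berbee, Random Walks with Stationary Increments and Renewal Theory, Mathematisch Centrum, Amsterdam, 1979.

[4] P. Calka, J.E. Yukich, Variance asymptotics and scaling limits for Gaussian polytopes, Probab. Theory Related Fields 163 (2015) 259–301.

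[5] J. Chang, S.X. Chen, X. Chen, High dimensional generalized empirical likelihood for moment restrictions with dependent data, J. Econometrics 185 (2015) 283–304.

[6] P. Doukhan, Mixing: Properties and Examples, Springer, New York, 1994.

[7] H. Edelsbrunner, Deformable smooth surface design, Discrete Comput. Geom. 21 (1999) 87–115.

[8] S. Ghosh, S. Chaudhuri, Maximum likelihood under constraints: Degeneracies and random critical points, arXiv:1910.01396, 2019.

[9] F. Götze, A.Yu. Zaitsev, Estimates for the rate of strong approximation in Hilbert space, Sib. Math. J. 52 (2011) 628–638; arXiv:1203.5695.

[10] A.R. Hall, A. Inoue, The large sample behaviour of the generalized method of moments estimator in misspecified models, J. Econometrics 114 (2003) 361–394.

[11] J. Hüsler, R.-D. Reiss, Maxima of normal random vectors: Between independence and complete dependence, Statist. Probab. Lett. 7 (1989) 283–286.

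[12] G.W. Imbens, R.H. Spady, P. Johnson, Information theoretic approaches to inference in moment condition models, Econometrica 66 (1998) 333–357.

[13] Y. Kitamura, T. Otsu, K. Evdokimov, Robustness, infinitesimal neighborhoods, and moment restrictions, Econometrica 81 (2013) 1185–1201.

[14] Y. Kitamura, M. Stutzer, An information-theoretic alternative to generalized method of moments estimation, Econometrica 65 (1997) 861–874.

[15] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, Cambridge, 2017.

[16] M.R. Leadbetter, G. Lindgren, H. Rootzén, Extremes and Related Properties of Random Sequences and Processes, Springer, New York, 1983.

[17] S. Lee, Asymptotic refinements of a misspecification-robust bootstrap for GEL estimators, J. Econometrics 192 (2016) 86–104.

[18] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[19] S.M. Schennach, Point estimation with exponentially tilted empirical likelihood, Ann. Statist. 35 (2007) 634–672.

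[20] R.J. Smith, GEL criteria for moment condition models, Econometric Theory 27 (2011) 1192–1235.

[21] J. Zhang, H. Shi, L. Tian, F. Xiao, Penalized generalized empirical likelihood in high-dimensional weakly dependent data, J. Multivariate Anal. 171 (2019) 270–283.

[22] X. Zhang, X. Shao, On the coverage bound problem of empirical likelihood methods for time series, J. R. Stat. Soc. Ser. B Stat. Methodol. 78 (2016) 395–421.
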